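# Revising Deep Domain Theories from Few Random Exemplars

Claude

*Autonomous unpublished manuscript*

## Abstract

The reason to revise a domain theory, rather than learn a new one, is that the number of examples needed should depend on the flaws of the theory and not on its size. For deep theories, this has been guaranteed only for exhaustive search and for algorithms that choose their own examples. We prove that it can be achieved in polynomial time from random examples, for read-once theories of any size and depth whose observables are independent. If the correct theory is a subgraph of radicality $R$, then $\tilde O(R^2/\varepsilon^2)$ examples suffice for error $\varepsilon$, however large the theory is. The exponent of $R$ is optimal for efficient statistical query algorithms. If clauses and literals on new observables must also be added at unknown places, then $k$ flaws in a theory of size $n$ can be repaired from $\mathrm{poly}(k/\varepsilon)\log n$ examples.

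## 1. Introduction

An expert who writes ten thousand rules and gets ten of them wrong has done nearly all the work. One would like to finish the job with a number of examples determined by the ten errors. Koppel, Feldman and Segre (1994) measured the remaining work by the *radicality* of the correct theory, the negative logarithm of its prior probability. Their algorithm, PTR, provably fits the training examples under suitable conditions. That it generalizes from few examples, even for deep theories, was supported by experiment. In this paper we ask whether an efficient algorithm can be *proved* to do so.

Take the following theory for approving a loan.

*approve ← solvent ∧ secured*
*solvent ← salary ∧ low-debt*
*solvent ← savings*
*secured ← collateral ∧ insured*

Suppose that the observables are independent fair coins and that the literal *low-debt* is spurious. The theory predicts that *salary* and *low-debt* each have covariance $1/64$ with the correct classification. The true covariances are $1/32$ and $0$, so the flaw is easily found.

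This reasoning breaks down in a large theory. With few examples, nearly every observable has a covariance too small to measure, although together these observables determine the classification. Flaws also interact. Each changes the covariances of correct elements far away, and one flaw can hide another. Searching all combinations of $k$ repairs takes time of order $n^k$.

### 1.1. Three Partial Answers

The first answer ignores running time. By the Occam argument (Blumer et al., 1987), the least radical theory consistent with $O(R/\varepsilon)$ examples is probably accurate. Mooney (1995) gave bounds of this kind in terms of syntactic distance. Finding the revision is intractable in general (Greiner, 1999; Argamon-Engelson & Koppel, 1998).

The second answer ignores the given theory. Schapire (1994) learns read-once formulas in polynomial time under product distributions. Like any method that starts from nothing, his needs a number of examples that grows polynomially with the size of the formula.

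The third answer lets the learner ask questions. Goldsmith, Sloan, Szörényi and Turán (2004) find $k$ deletions in a read-once formula with $O(k\log n)$ membership and equivalence queries. Without membership queries, the efficient revision algorithms known to us are confined to shallow classes, such as disjunctions and projective DNF (Sloan et al., 2008).

### 1.2. Covariance-Based Theory Revision

Our algorithm, CTR, measures the covariance of the classification with certain fragments of the given theory. It then finds, by dynamic programming, a cheap revision that predicts these measurements. The central fact is a stability theorem: two revisions that predict nearly the same covariances classify nearly all examples alike. The loss in this implication is almost linear in the number of repairs, and does not depend on size or depth.

For read-once theories with independent observables, this gives the following.

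(1) CTR runs in polynomial time and returns a symbolic revision of the given theory.

(2) The number of examples it needs is bounded in terms of radicality alone.

(3) Preceded by a placement step, it handles all four revision operators of Koppel et al., provided the added material uses new observables.

(4) No efficient statistical query algorithm has a better exponent in (2).

Section 2 states these results precisely. Section 3 describes CTR, Section 4 describes the placement step, and Section 5 discusses limitations. The proofs are in Appendices A–D, and Appendix E lists the notation.

## 2. Formulating the Problem

### 2.1. Domain Theories as Formulas

Koppel et al. represent a theory by its *dt-graph*. The leaves are observable propositions, and every other node is the NAND of its children. Deleting a clause or a literal corresponds to deleting an edge. We call a theory *read-once* if its dt-graph is a tree. This is stronger than their condition "tree-like," which allows an observable to occur in several clauses.

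By a *formula* we mean a binary tree of $\wedge$ and $\vee$ gates with distinct leaves. A read-once theory becomes a formula when negations are pushed to the leaves and wide gates are split. We regard the resulting literals as the variables, and constant leaves as variables of probability 0 or 1.

An *exemplar* is a pair $(x,y)$, where $y=\Theta(x)$ is the classification given by the target theory $\Theta$. Exemplars are drawn independently, with $x$ from an unknown product distribution $\mu$ whose marginals are arbitrary. The *error* of a theory $g$ is $\Pr_\mu[g\ne\Theta]$. Throughout, $n$ bounds both the size of the given theory and the number of observables.

A node of a formula $F$ is *pivotal* if changing its value changes the value of $F$. Let $\pi$ be the probability of this event. At the root $\pi=1$. On passing to a child of an $\wedge$ gate ($\vee$ gate), $\pi$ is multiplied by the probability that the other child is true (false). For a leaf $z$,

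$$\mathrm{Cov}(F,z)=\pi_z\,\mathrm{Var}(z).$$

### 2.2. Two Measures of Distance

In a *weighted dt-graph*, each edge $e$ has a prior probability $p(e)\in(0,1]$ of belonging to the target. The *radicality* of a subgraph $\Theta$ is

$$Rad(\Theta)=-\sum_{e\in\Theta}\ln p(e)-\sum_{e\notin\Theta}\ln(1-p(e)).$$

The *default* state of an edge is the more probable of present and absent, with ties broken arbitrarily. Thus an edge of small weight is a suggested addition. A *flaw* is an edge whose state in $\Theta$ is not the default. There are at most $Rad(\Theta)/\ln 2$ flaws.

For additions that nobody has suggested we need a second measure. If $W$ is a set of leaves of a formula $F$, let $F|W$ be the formula obtained by removing the other leaves and suppressing gates left with fewer than two children.

> **Definition**: $\Theta$ is *within $k$ revisions* of a formula $\Gamma$ if there is a formula $U$ such that (i) the leaves of $U$ are those of $\Gamma$ together with at most $k$ literals on distinct observables not occurring in $\Gamma$, (ii) $U|\mathrm{leaves}(\Gamma)=\Gamma$, and (iii) $\Theta$ results from replacing at most $k$ nodes of $U$ by constants.

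This covers adding literals, clauses and whole subtheories on $k$ new observables anywhere in the theory, and deleting $k$ clauses or literals.

### 2.3. Main Results

> **Theorem 1**: Suppose the target is a subgraph of a given read-once weighted dt-graph, with at most $k$ flaws and radicality at most $R$, where $k\ge1$ and $R\ge2$. Given $\delta\in(0,1)$ and $N\ge2$ exemplars, CTR runs in polynomial time. With probability at least $1-\delta$ it returns a subgraph whose error is
> $$O\!\left(\sqrt{\frac{k\,(R+k\ln(R/\delta))}{N}}\;\ln^2N\right).$$
> The implied constant is absolute, and CTR is not told $k$, $R$ or $\mu$.

Hence $\tilde O(kR/\varepsilon^2)\le\tilde O(R^2/\varepsilon^2)$ exemplars suffice for error $\varepsilon$, where $\tilde O$ hides powers of $\log(R/\varepsilon\delta)$. If the expert supplies no weights, we give every deletable edge the weight $1-1/n$, and then $R=O(k\log n)$.

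> **Theorem 2**: There is a polynomial-time algorithm with the following property. It is given a formula $\Gamma$, the numbers $k,\varepsilon,\delta$, and $\mathrm{poly}(k/\varepsilon)\log(n/\delta)$ exemplars of a target within $k$ revisions of $\Gamma$. With probability at least $1-\delta$ it returns a theory within $O(k)$ revisions of $\Gamma$ whose error is at most $\varepsilon$.

Theorem 1 is quadratic where exhaustive search is linear. This gap is unavoidable for algorithms that use exemplars only through averages. In the model of Feldman et al. (2017), such an algorithm submits functions $\psi(x,y)\in[0,1]$ to an oracle $\mathrm{VSTAT}(N)$. The oracle returns the mean $P$ of $\psi$ to within $\max\{1/N,\sqrt{P(1-P)/N}\}$, which is the accuracy that $N$ exemplars provide.

> **Theorem 3**: For every $\gamma>0$ there are $c>0$ and infinitely many $k$ for which some read-once theory of size $O(k^2)$ has the following property under the uniform distribution. Any algorithm that achieves error $1/4$ with probability $1/2$, for every target obtained by $k$ deletions, needs at least $2^{k^c}$ queries to $\mathrm{VSTAT}(k^{2-\gamma})$.

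When $\mu$ is known, CTR needs only polynomially many averages, so it lies within this model.

## 3. Locating the Flaws

Give each edge $e$ of weight less than 1 a Boolean *switch* $s_e$, and let the edge pass up the value $\neg s_e\vee(\text{value of its child})$. Converting the result gives a formula $T$ whose leaves are observables and switches. Subgraphs correspond to settings of the switches. We list the switches as $s_1,s_2,\dots$ in decreasing order of $\min\{p(e),1-p(e)\}$.

### 3.1. Segments and Tests

Place an artificial node $\top$ above the root. The *skeleton* $sk(M)$ of a nonempty set $M$ of switches consists of $M$ and the lowest common ancestors of its members. The *rank* $r(v)$ of a node is the least $j$ for which $v\in sk(\{s_1,\dots,s_j\})$, if there is one. We put $r(\top)=1$. Adding a switch to a nonempty set adds exactly one gate to its skeleton, so at most two nodes have any given rank.

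Let $v$ and $w$ be ranked nodes, with $v$ a proper ancestor of $w$. Let $u$ be the child of $v$ on the path to $w$. The *segment* $(v,w)$ is the part of $T$ under $u$ but not under $w$, and the position of $w$ is its *hole*. Its two *tests* are the functions of the observables

$$\varphi^b_{v,w}=\text{the value of }u\text{ when }w\text{ is frozen to }b\text{ and all switches are at default},\qquad b\in\{0,1\}.$$

The *segments of $M$* join each node of $sk(M)$ to its nearest proper ancestor in $sk(M)\cup\{\top\}$. They partition the leaves outside $M$.

However large it is, a segment behaves like two independent bits. We have $\varphi^0\le\varphi^1$. Let $B=\varphi^0$ and $\alpha=\Pr[\varphi^1=1\mid B=0]$, taking $\alpha=1$ if this is undefined. Let $A=\varphi^1$ when $B=0$, and otherwise let $A$ be a fresh coin of bias $\alpha$. Then $A$ and $B$ are independent. If the hole has value $h$, then

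$$\text{value of }u=(h\wedge A)\vee B,\qquad \mathbb E[A\mid x]=\varphi^1-(1-\alpha)\varphi^0. \tag{1}$$

These coins are used only in the analysis.

### 3.2. Covariances Determine the Revision

By (1), two revisions that each change $k$ switches can be viewed as two settings of one formula with $O(k)$ leaves. The following theorem compares them.

> **Theorem 4** (*Stability*): Let $f$ and $g$ be obtained from a formula with $m$ leaves by two assignments of constants to the same set of leaves. Let the remaining leaves $z_i$ be independent. Then for every $\tau\in(0,1]$,
> $$\Pr[f\ne g]\le|\mathbb Ef-\mathbb Eg|+20\ln^2(e/\tau)\Big(m\tau+\sum_i|\mathrm{Cov}(f-g,z_i)|\Big).$$

The mean and the covariances with the variables are the parameters of Chow (1961). Robust versions of his uniqueness theorem are known for threshold functions (De et al., 2014). Read-once functions are in general *not* determined by these parameters among all Boolean functions (Lozin et al., 2018). Theorem 4 exploits the fact that $f$ and $g$ come from the same tree.

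### 3.3. The CTR Algorithm

CTR uses a nondecreasing *tolerance* $t(j)$. For Theorem 1 we take $t(j)=\sqrt{\ln(20j/\delta)/N}$, rounded up to a multiple of $1/N$. Write

$$t(v)=t(r(v)),\qquad t(\varphi^b_{v,w})=t(v)+t(w),\qquad t(M)=\sum_{s\in M}t(s).$$

A *candidate* is a nonempty set $M$ of switches with a value for each. All other switches stay at default. Its *cost* is $t(M)$.

From the exemplars, compute the average label $\bar y$ and, for each test, the sample covariance $\bar c(\varphi)=\overline{y\varphi}-\bar y\,\bar\varphi$. Let $\hat\mu$ be the product of the empirical marginals. A candidate $g$ *fits* if

$$|\mathbb E_{\hat\mu}g-\bar y|\le4t(1)\quad\text{and}\quad|\mathrm{Cov}_{\hat\mu}(g,\varphi)-\bar c(\varphi)|\le8t(\varphi)$$

for every test $\varphi$ whose leaves lie within one segment of $M$. It *fits closely* if the same holds with 2 and 6 in place of 4 and 8.

The predictions inside a segment depend on the rest of the candidate through only two numbers: the probability that the hole is true, and the probability that the top of the segment is pivotal. CTR tabulates least costs over a grid of these two numbers, from the leaves upward (Lemma B1). It returns a candidate that fits and that costs no more than any candidate that fits closely.

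> **Theorem 5**: Let $f$ be a setting of the switches of a formula $T$, and let $M^*$ be a nonempty set containing all its non-default switches. Suppose the labels satisfy $\Pr[y\ne f(x)]\le\eta$. Suppose $t(1)\le1$ and $t(j)\ge\eta+\sqrt{\ln(20j/\delta)/N}$ for all $j$. Then, with probability at least $1-\delta$, CTR returns a candidate $g$ of cost at most $t(M^*)$ with
> $$\Pr_\mu[g\ne f]=O\big(t(M^*)\ln^2(e/t(1))\big).$$

Theorem 1 follows from the case $\eta=0$. The general case is needed for additions.

## 4. Placing New Literals

To prove Theorem 2, we insert new observables into $\Gamma$ so that the target is close to a revision of the enlarged formula by $O(k)$ constants. CTR then finds the constants.

In this section a *test* is the value of a node of $\Gamma$, with at most one descendant frozen to a constant. There are $O(n^2)$ tests. Put

$$c(\varphi)=\mathrm{Cov}(\Theta,\varphi),\qquad c(\varphi,\psi)=\mathbb E[\Theta\,(\varphi-\mathbb E\varphi)(\psi-\mathbb E\psi)].$$

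Fix a small $\kappa>0$. Estimate these quantities to within $\kappa^3/10$, for all $\varphi$ and $\psi$ that are tests or literals on observables outside $\Gamma$.

Let $Z$ be the set of such literals whose estimated covariance is at least $\kappa$. Call a test *visible* if its estimated covariance is at least $\kappa^2$. The *measured type* of a pair $(\varphi,\psi)$ is $\wedge$ if the estimate of $c(\varphi,\psi)$ is positive, and $\vee$ otherwise. Inferring gates from low-order statistics in this way goes back to Goldman, Kearns and Schapire (1993) and Schapire (1994).

For $\circ\in\{\wedge,\vee\}$, two members of $Z$ are *$\circ$-compatible* if their measured type is $\circ$. A member of $Z$ is $\circ$-compatible with a node of $\Gamma$ if it has measured type $\circ$ with every visible test whose leaves lie under that node. The *parts* of a gate are its two children. A leaf is its own only part, and the empty formula $\varnothing$ has no parts.

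For $Y\subseteq Z$, the procedure $Place(u,Y)$ is as follows.

(1) If $Y$ is empty, return the subtree of $\Gamma$ at $u$. If $u=\varnothing$ and $|Y|=1$, return the member of $Y$.

(2) Look for a type $\circ$ and a nonempty $Y_0\subseteq Y$, proper if $u=\varnothing$, whose members are $\circ$-compatible with the parts of $u$ and with all of $Y\setminus Y_0$. If these exist, return $Place(\varnothing,Y_0)\circ Place(u,Y\setminus Y_0)$.

(3) Otherwise write $u=u_1\circ u_2$. Partition $Y$ into $Y_1$ and $Y_2$ so that $Y_1$ is $\circ$-compatible with $u_2$ and with $Y_2$, and $Y_2$ is $\circ$-compatible with $u_1$. Return $Place(u_1,Y_1)\circ Place(u_2,Y_2)$.

Steps (2) and (3) require only the connected components of an incompatibility graph, as in the cograph sandwich algorithm of Golumbic, Kaplan and Shamir (1995).

Let $V=Place(\text{root},Z)$. Replace each node $v$ of $V$ by $(v\vee s)\wedge s'$, where $s$ and $s'$ are new switches with defaults 0 and 1. Finally, run CTR with a constant tolerance on fresh exemplars.

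## 5. Conclusions

We have shown that read-once theories of arbitrary depth can be revised efficiently from a number of random exemplars governed by their flaws. Several comments on scope are in order.

*The two assumptions.* Neither can simply be dropped. If observables may repeat, one tree-like theory of polynomial size contains every formula of a given logarithmic depth as a subgraph. Such formulas are cryptographically hard to learn even under the uniform distribution (Kharitonov, 1993). If observables may be dependent, they can be copies of one another, with the same result.

*Noisy exemplars.* If labels are flipped independently at a known rate $\nu<1/2$, we replace $y$ by $(y-\nu)/(1-2\nu)$ in all averages. The upper bounds then hold with $(1-2\nu)^{-2}$ times as many exemplars.

*Open questions.* The running time of CTR is a polynomial of high degree, and our results do not establish a guarantee for PTR itself. The exponent in Theorem 2 is far from the lower bound. That theorem also does not cover moving an observable from one clause to another.

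## Appendix A: Proof of Stability

An induction that lost a constant factor at each gate would be useless for deep formulas. We therefore construct a measure of discrepancy that is exactly subadditive.

Flip each leaf, in $f$ and $g$ simultaneously, independently with probability $\zeta\in(0,1/2)$. We will let $\zeta\to0$ at the end. At a given node, let $p,q\in(0,1)$ be the probabilities that it is true in $f$ and in $g$. Let $\pi,\pi'>0$ be the probabilities that it is pivotal. Put

$$a=\pi p,\quad b=\pi(1-p),\quad a'=\pi'q,\quad b'=\pi'(1-q).$$

Subscripts 1 and 2 refer to the children. At an $\wedge$ gate,

$$a_1=a_2=a,\qquad 1+\frac ba=\Big(1+\frac{b_1}a\Big)\Big(1+\frac{b_2}a\Big), \tag{2}$$

and likewise with primes. At an $\vee$ gate the same holds with $a$ and $b$ exchanged.

Write $x_+=\max\{x,0\}$ and $G(x,x';y)=y\,\big(\ln\frac{x+y}{x'+y}\big)_+$. For each node $v$ define

$$\Phi=G(a,a';b)+G(b,b';a)+G(a',a;b')+G(b',b;a'),$$

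$$\xi=\mathbb E\,\big|\pi(f_v-p)-\pi'(g_v-q)\big|,$$

where $f_v$ and $g_v$ are the values of the node. Both quantities are unchanged when $f$ and $g$ are exchanged, and when true and false are exchanged. At any gate we may therefore assume that the type is $\wedge$ and that $a\ge a'$.

When $a\ge a'$, put $\ell_c(x)=c\ln(1+x/c)$ and $\psi(x)=x\ln\frac{a+x}{a'+x}$. Then

$$\Phi=\psi(b)+\big(\ell_a(b)-\ell_a(b')\big)_++\big(\ell_{a'}(b')-\ell_{a'}(b)\big)_+ . \tag{3}$$

**Lemma A1**: At every gate, $\Phi\le\Phi_1+\Phi_2$.

**Proof of Lemma A1**: By (2), $\ell_a(b)=\ell_a(b_1)+\ell_a(b_2)$. Since $b'=b_1'+b_2'+b_1'b_2'/a'$ and $a'\le a$, we also have $\ell_a(b')\ge\ell_a(b_1')+\ell_a(b_2')$. So the second term of (3) is subadditive.

Next, $\ell_{a'}(b')=\ell_{a'}(b_1')+\ell_{a'}(b_2')$, while $D=\ell_{a'}(b_1)+\ell_{a'}(b_2)-\ell_{a'}(b)$ is nonnegative. So the third term of (3) exceeds the sum of the children's third terms by at most $D$.

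It remains to show that $\psi(b)+D\le\psi(b_1)+\psi(b_2)$. With $\chi=\psi-\ell_{a'}$, this says $\chi(b)\le\chi(b_1)+\chi(b_2)$. Use the coordinate $s=\ln(1+x/a)$, which is additive by (2). With $z=a+x$ and $d=a-a'$,

$$\frac{d\chi}{ds}=z\ln\frac z{z-d}-a=\sum_{j\ge1}\frac{d^j}{j\,z^{j-1}}-a .$$

This is nonincreasing in $z$. Thus $\chi$ is concave in $s$ and vanishes at $s=0$, so it is subadditive. □

**Lemma A2**: At any node with $a\ge a'$, we have $(1-a'/a)\,a'(1-q)\le\Phi$.

**Proof of Lemma A2**: Let $J(x)=a'x/(a'+x)$, so that $a'(1-q)=J(b')$. Since $0\le J'\le\ell_{a'}'$,

$$J(b')\le J(b)+\big(\ell_{a'}(b')-\ell_{a'}(b)\big)_+ .$$

Also $J(b)\le ab/(a+b)$. Hence $(1-a'/a)J(b)\le b\,\frac{a-a'}{a+b}\le\psi(b)$. Now apply (3). □

**Lemma A3**: At an $\wedge$ gate with $\theta=a'/a\le1$,
$$\xi\le\xi_1+\xi_2+4a'(1-\theta)(1-q_1)(1-q_2).$$

**Proof of Lemma A3**: Let $X_j=f_j/p_j$, $Y_j=g_j/q_j$ and $H_j=1+\theta(Y_j-1)$. These variables are nonnegative with mean 1, and $\xi_j=a\,\mathbb E|X_j-H_j|$. Expanding the products gives

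$$\pi(f_v-p)-\pi'(g_v-q)=a\big[X_1X_2-H_1H_2-\theta(1-\theta)(Y_1-1)(Y_2-1)\big].$$

The two children are independent, so $\mathbb E|X_1X_2-H_1H_2|\le\mathbb E|X_1-H_1|+\mathbb E|X_2-H_2|$. Finally, $\mathbb E|Y_j-1|=2(1-q_j)$. □

**Proof of Theorem 4**: Let $L=\ln(e/\tau)$. At a gate $v$, let $h_v$ and $h_v'$ be the probabilities, in $f$ and in $g$, that the second child has the controlling value (false for $\wedge$, true for $\vee$). The last term in Lemma A3 is at most $4\min\{\pi,\pi'\}$. By Lemma A2 at the first child, it is also at most $4\Phi_1(h_v+h_v')$.

Gates with $\min\{\pi,\pi'\}<\tau$ therefore contribute at most $4m\tau$ in all. At every other gate, use Lemma A1 to bound $\Phi_1$ by the sum of $\Phi_i$ over the leaves $i$ under the first child.

Fix a leaf $i$, and list from the root downward the gates at which it is charged. On passing such a gate, $\pi$ is multiplied by $1-h_v$. At the last of them, $\pi$ is still at least $\tau$. So their values $h_v$ sum to at most $\ln(1/\tau)+1=L$. The same holds for $h_v'$. Consequently

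$$\xi_{\rm root}\le\sum_i\xi_i+8L\sum_i\Phi_i+4m\tau. \tag{4}$$

Let $H$ be binary entropy in nats. At every node, $\Phi\le\pi H(p)+\pi'H(q)$ and $\xi\le2p(1-p)+2q(1-q)$. Thus the leaves that were assigned constants contribute nothing to (4) as $\zeta\to0$.

At any other leaf $p=q$. Say $\pi\ge\pi'$, and put $\rho=1-\pi'/\pi$ and $\sigma=p(1-p)$. Then $\Delta_i=|\mathrm{Cov}(f-g,z_i)|=\pi\rho\sigma$ and $\xi_i=2\Delta_i$. By convexity in $\rho$,

$$\Phi_i=-\pi(1-p)\ln(1-\rho p)-\pi p\ln(1-\rho(1-p))\le\pi\rho H(p).$$

We have $H(p)\le2\sigma\ln(e/\sigma)$ and $\Delta_i\le\sigma$. Since $x\ln(e/x)$ increases on $[0,1]$, it follows that

$$\Phi_i\le2\Delta_i\ln(e/\Delta_i)\le2L(\Delta_i+\tau).$$

Substituting in (4) and letting $\zeta\to0$ gives $\xi_{\rm root}\le20L^2(m\tau+\sum_i\Delta_i)$. At the root $\pi=\pi'=1$, so $\Pr[f\ne g]\le|\mathbb Ef-\mathbb Eg|+\xi_{\rm root}$. □

## Appendix B: Correctness of CTR

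**Lemma B1**: If some candidate fits closely, then a candidate that fits and has no greater cost can be found in time polynomial in $n$, $N$ and $1/t(1)$.

**Proof of Lemma B1**: All probabilities here refer to $\hat\mu$, and $n$ counts the nodes of $T$. Consider a segment $(v,w)$ of a candidate $g$, with tests $\varphi^0,\varphi^1$. Let $P$ be the probability that $w$ is true, and $\Pi$ the probability that the top of the segment is pivotal. The top is true with probability $O=(1-P)\mathbb E\varphi^0+P\,\mathbb E\varphi^1$. By independence, every test $\varphi$ whose leaves lie in the segment satisfies

$$\mathrm{Cov}(g,\varphi)=\Pi\big[(1-P)\,\mathrm{Cov}(\varphi^0,\varphi)+P\,\mathrm{Cov}(\varphi^1,\varphi)\big]. \tag{5}$$

The covariances on the right are computed by propagating the joint distribution of two truth values up the tree.

If $w$ is an $\wedge$ gate, the two segments directly below it satisfy

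$$P=O_1O_2,\qquad \Pi_1=\Pi\,\mathbb E[\varphi^1-\varphi^0]\,O_2,\qquad \Pi_2=\Pi\,\mathbb E[\varphi^1-\varphi^0]\,O_1. \tag{6}$$

For an $\vee$ gate, replace $P,O_1,O_2$ in (6) by their complements.

Let $P$ and $\Pi$ range over the multiples of $\omega=1/\lceil6n^2/t(1)\rceil$ in $[0,1]$. Fill in a table indexed by $(v,w,P,\Pi)$, starting from the deepest $w$.

(i) If, for some test within the segment, the right side of (5) differs from $\bar c(\varphi)$ by more than $7t(\varphi)$, the entry is $\infty$.

(ii) Otherwise, if $w$ is a switch, the entry is $t(w)$ for $P\in\{0,1\}$ and $\infty$ for other $P$.

(iii) Otherwise the entry is the least sum of two entries $(w,w_j,P_j,\Pi_j)$, with $w_j$ at or below the $j$th child of $w$, that satisfy (6) to within $2\omega$.

Choose the least entry $(\top,w,P,1)$ with $|O-\bar y|\le3t(1)$, and trace it back to a candidate.

Suppose grid values satisfy (6) to within $2\omega$ throughout a skeleton. Induction upward shows that each $P$ is within $2n\omega$ of its true value. Induction downward shows that each $\Pi$ is within $4n^2\omega$ of its true value. Every prediction is then correct to within $6n^2\omega\le t(1)$, so the output fits.

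Conversely, round the true values of a closely fitting candidate to the nearest grid points. The rounded values satisfy (6) to within $2\omega$ and pass every check. So the output costs no more than that candidate. □

**Lemma B2**: For each fixed function $F(x)\in[0,1]$, $\Pr[\,|\mathbb E_{\hat\mu}F-\mathbb E_\mu F|>\lambda\,]\le2e^{-2N\lambda^2}$.

**Proof of Lemma B2**: This is Hoeffding's (1963) argument for U-statistics. Arrange the examples as the rows of a matrix, and permute each column separately. For fixed permutations, the rows are again independent draws from $\mu$. Averaging the row mean of $F$ over all choices of permutations gives $\mathbb E_{\hat\mu}F$. By Jensen's inequality, the usual bound on the moment generating function carries over to this average. □

**Proof of Theorem 5**: Let $\lambda(v)=\sqrt{\ln(20r(v)/\delta)/N}$. We require the following estimates of the corresponding expectations under $\mu$.

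(i) The values $\bar y$ and $\mathbb E_{\hat\mu}f$ are accurate to within $\lambda(\top)$.

(ii) For each test $\varphi=\varphi^b_{v,w}$, the values $\overline{y\varphi}$, $\bar\varphi$, $\mathbb E_{\hat\mu}[f\varphi]$ and $\mathbb E_{\hat\mu}\varphi$ are accurate to within $\lambda(v)+\lambda(w)$.

(iii) For each candidate $g$ with switch set $M$, the value $\Pr_{\hat\mu}[g\ne f]$ is accurate to within $\sum_{s\in M}\lambda(s)$.

We have $e^{-2N\lambda(v)^2}=(\delta/20r(v))^2$, and these numbers sum to at most $\delta^2/120$ over all ranked nodes. By Hoeffding's inequality and Lemma B2, the probability of any failure is at most

$$\frac{\delta^2}{100}+16\Big(\frac{\delta^2}{120}\Big)^2+2\Big(\prod_{j\ge1}\Big(1+\frac{2\delta^2}{400j^2}\Big)-1\Big)<\delta .$$

Assume there is no failure. Replacing $y$ by $f$ changes an expectation by at most $\eta$, so $f$, with switch set $M^*$, fits closely. CTR therefore returns a fitting candidate $g$ whose switch set $M$ has $t(M)\le t(M^*)$.

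Let $M'=M\cup M^*$. Each segment of $M'$ has its leaves within one segment of $M$. Indeed, either its path is part of the path of a segment of $M$, or it lies in a subtree containing no member of $M$. The same holds for $M^*$. Hence, under $\hat\mu$,

$$|\mathbb Ef-\mathbb Eg|\le6t(1)\quad\text{and}\quad|\mathrm{Cov}(f-g,\varphi)|\le14t(\varphi)$$

for both tests of every segment $(v,w)$ of $M'$.

Replace each of these segments by its two bits. Then $f$ and $g$ are two settings of one formula with $m\le5|M'|$ leaves. By (1), the two bits of $(v,w)$ contribute at most $42(t(v)+t(w))$ to the sum in Theorem 4.

Build $sk(M')$ by adding switches in order of rank. Each new gate has rank at most that of the new switch, so $\sum_{w\in sk(M')}t(w)\le2t(M')\le4t(M^*)$. Each node is an end of at most three segments. The sum in Theorem 4 is therefore $O(t(M^*))$, and so is $m\,t(1)$. Theorem 4 with $\tau=t(1)$ gives the required bound under $\hat\mu$. Estimate (iii) transfers it to $\mu$. □

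**Proof of Theorem 1**: We may assume that there is a switch and that $t(1)\le1$, since otherwise the claim is trivial. Let $d(e)=\min\{p(e),1-p(e)\}$. A flaw contributes $-\ln d(e)$ to the radicality, and any other edge contributes $-\ln(1-d(e))$. Both are at least $d(e)$, so $\sum_ed(e)\le R$.

It follows that $r(s_e)\le R/d(e)$. The logarithms of the ranks of the flaws thus sum to at most $R+k\ln R$. Let $M^*$ consist of $s_1$ and the switches of the flaws. By the Cauchy–Schwarz inequality,

$$t(M^*)=O\Big(\sqrt{k(R+k\ln(R/\delta))/N}\Big).$$

Apply Theorem 5 with $\eta=0$, noting that $t(1)\ge N^{-1/2}$. □

## Appendix C: Correctness of Placement

With $O(\kappa^{-6}\log(n/\delta))$ exemplars, all the estimates of Section 4 are accurate with probability at least $1-\delta/2$. Assume that they are.

Let $U$ be as in the definition of Section 2.2. Every $x\in Z$ has $c(x)\ge\kappa/2$ and is therefore a leaf of $U$. In particular $|Z|\le k$. Every other new leaf of $U$ has $c(x)\le2\kappa$. A visible test has $c(\varphi)\ge\kappa^2/2$, and any other test has $c(\varphi)\le2\kappa^2$.

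The *type* of two leaves in a formula is the type of their lowest common ancestor. We use two standard facts.

(F1) Replacing nodes of $F$ by constants yields a constant or $F|W$, where $W$ is the set of *survivors*, the leaves on which the function still depends. An unreplaced leaf survives if its sibling subtree contains a survivor.

(F2) Formulas with the same leaves and the same types are equivalent. This holds because the minimal true sets are the maximal sets of leaves in which every pair has type $\wedge$ (see Karchmer et al., 1993).

**Lemma C1**: Let $x\in Z$, and let $\varphi$ be a visible test or another member of $Z$. Suppose that, in some read-once representation of $\Theta$ over independent leaves, $x$ and $\varphi$ depend on leaves under different children of a gate. Then their measured type is the type of that gate.

**Proof of Lemma C1**: Suppose the gate is $\wedge$, with children $\Theta_1$ and $\Theta_2$. Given the leaves under the gate, the expectation of $\Theta$ is a constant plus $\pi\Theta_1\Theta_2$. By independence, $c(x)c(\varphi)=\pi\,\mathbb E\Theta_1\,\mathbb E\Theta_2\cdot c(x,\varphi)$. Hence $c(x,\varphi)\ge c(x)c(\varphi)\ge\kappa^3/4$. Dually, $c(x,\varphi)\le-\kappa^3/4$ at an $\vee$ gate. □

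In $U$ or $V$, consider the lowest ancestor of a new leaf that has leaves of $\Gamma$ below it. Those leaves are exactly the leaves under some node of $\Gamma$. We call that node the *anchor* of the new leaf.

**Lemma C2**: $Place$ never fails. Members of $Z$ have the same types with one another in $V$ as in $U$. The anchor in $U$ of each $x\in Z$ lies at or below its anchor in $V$.

**Proof of Lemma C2**: In a call that passes step (1), consider the root of $U|(\mathrm{leaves}(u)\cup Y)$. If one child contains only members of $Y$, then these qualify as $Y_0$ by Lemma C1. Otherwise the root is the gate $u$, and it supplies a partition $(Y_1,Y_2)$ that is valid in step (3).

If $(Y_1',Y_2')$ is a different valid partition, then $Y_1\cap Y_2'$ or $Y_2\cap Y_1'$ is nonempty and qualifies as $Y_0$. So whenever step (3) is reached, it sends each literal to its true side of $u$. This proves the claim about anchors. Two members of $Z$ are separated only by a gate of their measured type, which is correct by Lemma C1. □

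**Lemma C3**: Some $f$ obtained from $V$ by replacing $O(k)$ nodes by constants has $\Pr[f\ne\Theta]=O(k\kappa)$.

**Proof of Lemma C3**: The proof has four steps.

**Step 1: Cutting $\Gamma$ into pieces.** Mark all anchors in $U$ and in $V$, all nodes of $\Gamma$ replaced by constants in $\Theta$, and the lowest common ancestors of these nodes. Removing the marked gates cuts $\Gamma$ into $O(k)$ *pieces*. A piece is a marked leaf, a subtree without marks, or a possibly empty segment whose hole is at a marked node. All new gates of $U$ and $V$ lie in the holes of segments.

Represent each segment by its two bits as in (1), and each other piece by its value. Then $U$, $V$ and $\Theta$ are read-once over $O(k)$ independent bits. The *own test* of a bit is $\varphi^0$ for $B$, is $\varphi^1$ for $A$, and is the value of the piece otherwise.

**Step 2: Removing weak bits.** Call a segment *occupied* if, in $U$, its hole contains some $x\in Z$. In an occupied segment, call $B$ *rare* if $\Pr[\varphi^0=1]\le4\kappa$, and call $A$ *rare* if $\Pr[\varphi^1=0]\le4\kappa$.

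Let $\pi$ be the pivotal probability of the top of such a segment in $\Theta$, and let $P=\Pr[h\wedge A]$. The covariance of a Boolean variable with any $[0,1]$-valued variable is at most the variance of the former. Therefore

$$c(x)\le\pi\,(1-\mathbb EB)\,P(1-P),\qquad c(B)=\pi\,(1-P)\,\mathbb EB\,(1-\mathbb EB)\ge c(x)\,\mathbb EB .$$

If $B$ is not rare, then $c(B)>2\kappa^2$, so $\varphi^0$ is visible. By Lemma C1 its measured type with $x$ is $\vee$. The dual representation $(h\vee B')\wedge\varphi^1$ of the segment shows likewise that, if $A$ is not rare, then $\varphi^1$ is visible and has measured type $\wedge$ with $x$.

Call a piece *faint* if it is not an occupied segment, and no bit of it or of any piece below it has a visible own test. By (1), each bit $z$ of a faint piece has $c(z)\le2\kappa^2$.

Resampling one bit $z$ changes $\Theta$ with probability $2c(z)$, and these probabilities are subadditive over bits. By averaging, we can fix the bits of all faint pieces, and all new leaves outside $Z$, while changing $\Theta$ with probability $O(k\kappa)$.

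Next set each rare $A$ to 1 and each rare $B$ to 0. This alters a given segment with probability at most $8\kappa$. Call the resulting function $\Theta'$. Then $\Pr[\Theta'\ne\Theta]=O(k\kappa)$. If $\Theta'$ is constant we are done. Otherwise $\Theta'=U|W$ by (F1).

**Step 3: $U|W$ and $V|W$ are equivalent.** By (F2) and Lemma C2, it suffices to compare the two types of a pair $(x,z)$, where $x\in Z$ and $z\in W$ is a bit of a piece $Q$. Let $u$ be the anchor of $x$ in $V$. In both formulas, $x$ lies in the hole of the segment ending at $u$. So the types agree unless $Q$ lies under $u$.

Suppose $Q$ lies under $u$. Since $u$ is marked, $Q$ lies under a part of $u$. The type in $V$ is some $\circ$ for which $x$ is $\circ$-compatible with that part. Suppose the type in $U$ is different.

If $x$ lies in the hole of $Q$ in $U$, then Step 2 and compatibility force $z$ to be rare. This contradicts $z\in W$.

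Otherwise, the gate of $U$ at which $x$ meets $z$ separates $x$ from $Q$ and from all pieces below $Q$. By Lemma C1 and compatibility, none of their own tests is visible. So either $Q$ is faint, or it is occupied and both its bits are rare. Again this contradicts $z\in W$.

**Step 4: Realizing $V|W$ in $V$.** In the bit representation, $V|W$ is obtained by replacing each maximal subtree disjoint from $W$ by the neutral constant for its parent. There are $O(k)$ such subtrees. Each is a node of the actual formula $V$, with two exceptions.

The first is a gate $h\wedge A$, which is to be replaced by 0. We replace the hole by 0 instead.

The second is a bit $A$ or $B$ whose sibling in $V$ contains a survivor. By Lemma C2, its sibling in $U$ contains the same survivor. By (F1), the bit must have been fixed in Step 2. A faint segment has no survivor in it or below it, so the bit is rare. We leave it in place.

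The resulting $f$ differs from $\Theta'$ with probability $O(k\kappa)$. □

**Proof of Theorem 2**: Apply Theorem 5, with confidence $1-\delta/2$, to $V$ with its switches and to the function $f$ of Lemma C3. We have $|M^*|=O(k)$ and may take $\eta=Ck\kappa$ for an absolute constant $C$. The constant tolerance $t=2\eta$ is admissible with $O(\kappa^{-2}\log(n/\delta))$ fresh exemplars.

The output changes at most $|M^*|$ switches and has error $O(k^2\kappa\ln^2(1/\kappa))$. Take $\kappa$ to be a sufficiently small constant multiple of $\varepsilon/(k^2\ln^2(2k/\varepsilon))$. The total number of exemplars is $k^{12}\varepsilon^{-6}\log(n/\delta)$, up to a power of $\log(2k/\varepsilon)$. □

## Appendix D: Proof of the Lower Bound

We iterate the tribes function of Ben-Or and Linial (1985), and then apply the pairwise correlation method (Blum et al., 1994; Szörényi, 2009; Feldman et al., 2017).

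Fix an integer $w\ge5$. Let $F_0$ be one uniform bit, and let $p_h=\mathbb EF_h$. Let $F_{h+1}$ be a disjunction of $m_h$ conjunctions, each of $w$ disjoint copies of $F_h$. Here $m_h$ is the least integer with $(1-p_h^w)^{m_h}\le1/2$.

If $|p_h-1/2|\le2^{-w}$, then $2^{-w-1}\le p_h^w\le2^{1-w}$. This gives $m_h\le2^{w+1}$ and $|p_{h+1}-1/2|\le2^{-w}$. So these bounds hold for all $h$. The number $K$ of leaves of $F_h$ lies between $w^h$ and $(w2^{w+1})^h$. Each copy of $F_h$ is pivotal in $F_{h+1}$ with probability at most $p_h^{w-1}\le\iota$, where $\iota=2^{2-w}$.

**Lemma D1**: Fixing any $d$ leaves of $F_h$ changes its mean by at most $d^w\iota^h$.

**Proof of Lemma D1**: The case $h=0$ is clear. For $F_{h+1}$, let the copies of $F_h$ contain $d_1\ge d_2\ge\cdots$ fixed leaves, and fix them in this order. The first copy changes the mean by at most $\iota\cdot d_1^w\iota^h$. For $j\ge2$, put $D=d_1+\dots+d_{j-1}\ge d_j$. The $j$th copy changes the mean by at most

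$$d_j^w\iota^h\le\iota^{h+1}(2^w-1)d_j^w\le\iota^{h+1}\big[(D+d_j)^w-D^w\big].$$

The sum telescopes. □

**Proof of Theorem 3**: Let $h$ be large, $d=\lfloor2^{h/w}\rfloor$ and $\beta=2^{-h(w-3)}$. Then $d<K$ and $d^w\iota^h\le\beta$. Let $Q$ be a power of two with $K\le Q<2K$.

The given theory is $F_h$ with each leaf replaced by a complete binary disjunction tree on $Q$ new observables. Deleting $\log_2Q$ clauses from such a tree selects any one of its observables. Put $k=K\log_2Q$. The theory has size $O(k^2)$.

Evaluate the polynomials of degree at most $d$ over the field of order $Q$ at $K$ fixed points. This gives $Q^{d+1}$ selections, any two of which agree in at most $d$ places. The corresponding targets $\Theta_s$ all have mean $p=p_h$. The covariance of two of them is the variance of the conditional mean of $F_h$ given their common leaves. By Lemma D1, it lies in $[0,\beta^2]$.

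For any function $D(x)$, at most $\beta^{-2}$ targets satisfy

$$|\mathrm{Cov}(\Theta_s,D)|>2\beta\|D\|_2. \tag{7}$$

Indeed, if $j\ge1$ targets do, then with suitable signs the Cauchy–Schwarz inequality gives $4\beta^2j^2<\|\sum\pm(\Theta_s-p)\|_2^2\le j+j^2\beta^2$.

Let $N\le\beta^{-2}/40$. Answer each query $\psi$ with the mean $P_0$ that it would have if $y$ were an independent coin of bias $p$. Put $D(x)=\psi(x,1)-\psi(x,0)$. The true mean $P_s$ satisfies $P_s-P_0=\mathrm{Cov}(\Theta_s,D)$. With the independent label, the variance of $\psi$ is at least $p(1-p)\|D\|_2^2$. Hence $\|D\|_2^2\le5P_0(1-P_0)$.

Suppose the answer is invalid for $\Theta_s$, and let $\Delta=|P_s-P_0|$. Then $\Delta>1/N$ and $N\Delta^2>P_s(1-P_s)$. It follows that

$$P_0(1-P_0)\le P_s(1-P_s)+\Delta<2N\Delta^2,$$

which implies (7). So each answer is invalid for at most $\beta^{-2}$ targets.

A hypothesis $g$ has error at least $\min\{p,1-p\}-2\,\mathrm{Cov}(\Theta_s,g)$. Error at most $1/4$ therefore implies (7) with $D=g$, when $h$ is large.

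Let the oracle answer $P_0$ whenever that is valid. For each choice of its random bits, an algorithm making $j$ queries then succeeds on at most $(j+1)\beta^{-2}$ targets. Success with probability $1/2$ on every target requires $j+1\ge\beta^2Q^{d+1}/2$.

For large $h$ we have $k\le2^{h(w+2+\log_2w)}$. If $w$ is large enough in terms of $\gamma$, then $k^{2-\gamma}\le\beta^{-2}/40$. Since $d+1>2^{h/w}$, the bound on $j$ exceeds $2^{k^c}$ for some $c=c(w)>0$. □

## Appendix E: Summary of Notation

| Symbol | Meaning |
|---|---|
| $\Gamma,\ \Theta$ | The given theory and the target. |
| $n,\ k,\ R,\ N$ | Size, number of flaws, radicality, number of exemplars. |
| $\mu,\ \hat\mu$ | The distribution of examples and the product of its empirical marginals. |
| $\pi$ | The probability that a node is pivotal. |
| $sk(M),\ r(v),\ t(v)$ | Skeleton, rank, tolerance. |
| $\varphi^0,\ \varphi^1$ | The tests of a segment. |
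| $A,\ B$ | The independent bits representing a segment. |
| $U,\ V$ | The true and the computed enlargement of $\Gamma$. |
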